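\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\var}{var}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{Efficient estimation for the fractional Ornstein-Uhlenbeck process under a necessary and sufficient condition on the mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines exactly for which meshes $\Delta_N$ the parameters $\lambda$, $\sigma$ and $H$ of the equation $dY_t=-\lambda Y_tdt+\sigma dW^H_t$ can be estimated jointly from $N$ equidistant observations. Every $H\in(0,1)$ is allowed, and the mesh may tend to zero, stay bounded or tend to infinity. If an explicit effective sample size diverges, the maximum likelihood estimator is consistent, asymptotically Gaussian and efficient. Otherwise no estimator of $\lambda$ is consistent along contiguous sequences of parameters. For $H\neq\frac12$ the mesh may grow like a power of $N$. The optimal variances are computed in all cases.
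\end{abstract}

\section{Introduction}

Limit theorems for an ergodic diffusion recorded at times $\Delta_N,\dots,N\Delta_N$ come with conditions on the mesh. Local asymptotic normality (LAN) holds when $\Delta_N\to0$ and $N\Delta_N\to\infty$ \cite{Gobet}, and explicit contrasts usually also need $N\Delta_N^p\to0$ for some $p>1$ \cite{Kessler}. Large meshes are of little use for a process which forgets its past exponentially fast.

The situation is different for the fractional Ornstein-Uhlenbeck process (fOU)
$$dY_t=-\lambda Y_t\,dt+\sigma\,dW^H_t,$$
driven by a fractional Brownian motion $W^H$, because its correlations decay like $t^{2H-2}$ when $H\ne\frac12$ \cite{CKM}. Inference from a continuous record is studied in \cite{KLB,HN,CT}, among others.

For discrete observations, Brouste and Iacus \cite{BI} estimate $(H,\sigma)$ by quadratic variations and $\lambda$ by the empirical second moment. Their theorem for $\lambda$ assumes $\frac12<H<\frac34$, $N\Delta_N\to\infty$ and $N\Delta_N^p\to0$. The moment method was extended to all $H$ in \cite{HNZ,WXY}, again for vanishing meshes; its limit is not Gaussian when $H>\frac34$. For a fixed mesh, moment, Whittle and maximum likelihood estimators are studied in \cite{HH}, \cite{SYZ} and \cite{WXYZ}, and LAN and efficiency follow from \cite{CGLL,TYZ}. For a vanishing mesh, LAN was proved for the fractional Gaussian noise in \cite{BF}. Chong and Mies \cite{CM} prove LAN, and the existence of an efficient root of the likelihood equation, for a large class of stationary Gaussian arrays whose rates are at least polynomial in $N$. They point out that their arguments can be applied to the fOU process.

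All these conditions are sufficient ones, and we know of no result on joint estimation when $\Delta_N\to\infty$. We replace the hypotheses of \cite{BI} on $H$ and $\Delta_N$ by one condition, which is necessary and sufficient, and we obtain the optimal variances. For $\Delta_N=N^\alpha$ and $H\notin\{\frac12,\frac34\}$ the condition reads
$$-1<\alpha<\frac1{4-4H}\quad\text{if }H<\tfrac34,\qquad\qquad -1<\alpha<\frac{2H-1}{2-2H}\quad\text{if }H>\tfrac34 .$$
The result concerns the global maximizer of the likelihood and holds however slowly the information grows. The main novelties are the treatment of diverging meshes and the exact threshold. The fixed mesh case is essentially known, and is included because the theorem covers arbitrary sequences. When $\Delta_N\to\infty$ the sample resembles a weak fractional signal in white noise. A related phase transition, for a single scale parameter, was found by Sabel and Schmidt-Hieber \cite{SS}.

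Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:est} defines the estimator, states the two theorems and proves them.

\section{Model specification}\label{sec:model}

Let $y_0\in\mathbb R$ be given, let $\E(W_t^H-W^H_s)^2=|t-s|^{2H}$, and let
$$Y_t=y_0-\lambda\int_0^tY_s\,ds+\sigma W_t^H,\qquad t\ge0 .$$
The parameter $\vt=(\lambda,\sigma,H)$ belongs to a compact set $\Theta\subset(0,\infty)^2\times(0,1)$, and the true value $\vt_0$ is an interior point of $\Theta$. A subscript $0$ on a function of $\vt$ means evaluation at $\vt_0$. We observe $X_n=Y_{n\Delta}$, $1\le n\le N$, where $\Delta=\Delta_N>0$ is an arbitrary sequence. The sample has a nondegenerate Gaussian law $\Pb_\vt$, with density $p_\vt$ and Fisher information matrix $I_N(\vt)$. Put
$$T=N\Delta,\qquad u=\lambda\Delta,\qquad a=e^{-u},\qquad\mu=\frac{\sigma^2\Gamma(2H+1)}{2\lambda^{2H}} .$$

The stationary solution $Y^\dag$ has covariance $\mu\rho_H(\lambda t)$, where (see \cite{CKM})
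\begin{equation}\label{rho}
\rho_H(t)=\frac{\sin\pi H}{\pi}\int_{\mathbb R}\cos(ty)\frac{|y|^{1-2H}}{1+y^2}\,dy .
\end{equation}
With $X^\dag_n=Y^\dag_{n\Delta}$ we have $X_n=X_n^\dag+a^n(y_0-X_0^\dag)$ and $\E X_0^\dag X_n^\dag=\frac1{2\pi}\int_{-\pi}^\pi e^{inx}f(x)dx$, where
\begin{equation}\label{f}
f=\sigma^2\Delta^{2H}F_{u,H},\qquad F_{u,H}(x)=\Gamma(2H+1)\sin(\pi H)\sum_{k\in\mathbb Z}\frac{|x+2\pi k|^{1-2H}}{u^2+(x+2\pi k)^2}.
\end{equation}

A sequence $(\vt_N)$ in $\Theta$ is called \emph{contiguous} if $\Pb_{\vt_0}(A_N)\to0$ implies $\Pb_{\vt_N}(A_N)\to0$ for all events $A_N$. The constant sequence $\vt_0$ is an example. Requiring consistency along contiguous sequences prevents an estimator from succeeding by a lucky guess between parameters that the data cannot separate.

\section{Estimation procedure}\label{sec:est}

\subsection{Joint estimation of $\lambda$, $\sigma$ and $H$ for an arbitrary mesh}

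Let $\widehat\vt_N$ be any measurable maximizer of $p_\vt(X_1,\dots,X_N)$ over $\Theta$. For $j\in\{\lambda,\sigma,H\}$, let $\vt^j$ be the corresponding coordinate and let $V_j(\vt)=[I_N(\vt)^{-1}]_{jj}$, with $V_j=1$ if the matrix is singular. Define the \emph{effective sample size} by $\nu_N=N\Delta$ if $\Delta\le2$ and, if $\Delta>2$, by
$$\nu_N=\begin{cases}
N\Delta^{4H_0-4}(\log\Delta)^{-2},&H_0<\frac34,\ H_0\neq\frac12,\\[2pt]
Ne^{-2\lambda_0\Delta},&H_0=\frac12,\\[2pt]
N\Delta^{-1}\log\Delta,&H_0=\frac34,\\[2pt]
N\Delta^{-(2-2H_0)/(2H_0-1)}(\log\Delta)^{-2},&H_0>\frac34 .
\end{cases}$$

\begin{thm}\label{thm1}
Let $H_0\in(0,1)$ and let $(\Delta_N)$ be any positive sequence.

\noindent(a) Suppose that $\nu_N\to\infty$. For every contiguous sequence $(\vt_N)$, under $\Pb_{\vt_N}$, we have $\widehat\vt_N-\vt_N\to0$ in probability and
$$\frac{\widehat\vt_N^{\,j}-\vt_N^j}{V_j(\widehat\vt_N)^{1/2}}\law\mathcal N(0,1),\qquad j\in\{\lambda,\sigma,H\}.$$
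The same holds with $V_j(\vt_0)$ in place of $V_j(\widehat\vt_N)$. This is optimal: for any estimators $\widetilde\vt_N$ and any bounded continuous even $\ell\ge0$ which is nondecreasing on $[0,\infty)$,
\begin{equation}\label{lam}
\sup_{(\vt_N)\ \mathrm{contiguous}}\ \limsup_{N\to\infty}\ \E_{\vt_N}\,\ell\left(\frac{\widetilde\vt_N^{\,j}-\vt_N^j}{V_j(\vt_0)^{1/2}}\right)\ge\E\,\ell(\mathcal N(0,1)).
\end{equation}
If $\nu_N\ge N^c$ for some $c>0$ and all large $N$, then $\widehat\vt_N\to\vt_0$ almost surely under $\vt_0$.

\noindent(b) Suppose that $\nu_N\not\to\infty$. Then no estimator $\widetilde\lambda_N$ satisfies $\widetilde\lambda_N-\lambda_N\to0$ in $\Pb_{\vt_N}$-probability for every contiguous sequence $(\vt_N)$.
\end{thm}

To describe the variances, let $\zeta$ be the Riemann zeta function, put $q=1/(2H-1)$, and define
\begin{align*}
c_0(H)&=\min_{t\in\mathbb R}\frac1{4\pi}\int_{-\pi}^{\pi}\big(\partial_H\log F_{0,H}(x)-t\big)^2dx,\\
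c_1(H)&=\frac{4}{\Gamma(2H-1)^2}\Big(\zeta''-\frac{\zeta'^{\,2}}{\zeta}\Big)(4-4H),\\
c_2(H)&=\frac{2q^3}{\pi}(2\sin\pi H)^q\,\Gamma(q)\Gamma(2-q)\big[(\log\Gamma)''(q)+(\log\Gamma)''(2-q)\big].
\end{align*}

\begin{thm}\label{thm2}
Suppose that $\nu_N\to\infty$, and evaluate all quantities at $\vt_0$.

\noindent(i) If $\Delta\to0$, then $V_\lambda\sim2\lambda/T$, $V_H\sim1/(c_0(H)N)$ and $V_\sigma\sim(\sigma\log\Delta)^2V_H$.

\noindent(ii) If $\Delta\to\Delta_\infty\in(0,\infty)$, then $I_N/N$ converges to $\frac1{4\pi}\int_{-\pi}^\pi\nabla_\vt\log f\,(\nabla_\vt\log f)^\top dx$, computed at $\Delta_\infty$, and this matrix is invertible.

\noindent(iii) If $\Delta\to\infty$, then $V_\sigma\sim(\sigma H/\lambda)^2V_\lambda$, and $V_H$, $V_\lambda$ have the following equivalents.
$$\renewcommand{\arraystretch}{2.2}
\begin{array}{|c|c|c|}\hline
&V_H&V_\lambda\\\hline
H<\frac34,\ H\ne\frac12&\dfrac{u^{4-4H}}{c_1(H)N}&\Big(\dfrac{\lambda\log u}{1-H}\Big)^2V_H\\
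H=\frac12&\dfrac{3u^2}{2(\pi^2-6)N}&\dfrac{\pi^2}{\pi^2-6}\,\dfrac{e^{2u}}{N\Delta^2}\\
H=\frac34&\dfrac{3\pi u}{N\log^3u}&\dfrac{112\pi\lambda^2u}{N\log u}\\
H>\frac34&\dfrac{u^{(2-2H)q}}{c_2(H)N}&\Big(\dfrac{q\lambda\log u}{1-H}\Big)^2V_H\\[6pt]\hline
\end{array}$$
\end{thm}

The two theorems are proved together. Sections \ref{sec:bounds} and \ref{sec:crit} reduce them to deterministic properties of $f$. These are checked in Sections \ref{sec:small} and \ref{sec:large}, and Section \ref{sec:end} concludes.

\subsection{Bounds which are uniform in the mesh}\label{sec:bounds}

From now on $N$ is large and
\begin{equation}\label{range}
N^{-1}\le\Delta\le N^{C_0}
\end{equation}
for some $C_0$. This holds when $\nu_N\to\infty$. The parameter ranges over a compact neighbourhood $\K$ of $\Theta$ in $(0,\infty)^2\times(0,1)$. The constants $c,C>0$, and those implied by $\asymp$, do not depend on $N$, $\Delta$ or $\vt\in\K$. Frequencies lie in $[-\pi,\pi]$. Fix $\beta$ with $\max_\K|2H-1|<\beta<1$ and set
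$$\|g\|^2=\frac N{4\pi}\int_{|x|\ge1/N}g^2dx,\qquad\omega(x)=\max\big(1,(N|x|)^{-\beta}\big),\qquad\br x=1+N\,\mathrm{dist}(x,2\pi\mathbb Z).$$
For a direction $v$ in the parameter space, $\partial_v$ is the directional derivative and
$$|v|_N=|v_\lambda|+|v_\sigma|+|v_H|\log N .$$
For real $\tau\in C_c^\infty(\mathbb R)$ let $k_\tau(x)=N^{-1/2}\sum_n\tau(n/N)e^{inx}$. Poisson summation, Parseval's identity and $\beta<1$ give respectively
\begin{equation}\label{kernel}
\begin{gathered}
|k_\tau(x)|\le C_\tau\sqrt N\br x^{-7},\qquad\frac1{2\pi}\int|k_\tau|^2=\int\tau^2+O(1/N),\\
N\int\br{x-y}^{-2}\omega(y)(1+\log\omega(y))^2dy\le C .
\end{gathered}
\end{equation}
In the first bound $C_\tau\le C\sum_{i\le7}\int|\tau^{(i)}|$.

\begin{lem}\label{l1}
We have
\begin{equation}\label{order}
f(x)\asymp\Delta^{2H}\frac{|x|^{1-2H}}{u^2+x^2}+\min(1,\Delta)^{2H},\qquad|\partial_v\log f|\le C|v|_N(1+\log\omega).
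\end{equation}
For $|x|\ge1/N$ and $y\ne0$,
\begin{equation}\label{ratio}
\Big|\Big(\frac{f(y)}{f(x)}\Big)^{\pm1}-1\Big|\le C\frac{\br{x-y}^4\omega(y)}{N|x|},\qquad
\Big|\partial_v\frac{f(y)}{f(x)}\Big|\le C|v|_N\frac{\br{x-y}^4\omega(y)}{N|x|}.
\end{equation}
\end{lem}

\begin{proof}
The terms $k\ne0$ of the series in \eqref{f} have a sum of order $(1+u)^{-2H}$. This gives the order of $f$. If they are multiplied by $\log|x+2\pi k|$, their sum is $O((1+u)^{-2H}\log(2+u))$.

Write $f=\sum_kf^{[k]}$ according to \eqref{f}, and put $g^{[k]}=\partial_v\log f^{[k]}$. Then
$$|x\partial_x\log f^{[k]}|\le3,\qquad|x\partial_xg^{[k]}|\le C|v|,\qquad\sum_kf^{[k]}|g^{[k]}|\le C|v|_N(1+\log\omega)f .$$
Thus $|xf'|\le3f$, and $g=\partial_v\log f=\sum f^{[k]}g^{[k]}/f$ satisfies $|g|+|xg'|\le C|v|_N(1+\log\omega)$. Integration from $|x|$ to $|y|$ gives \eqref{ratio} when $\big||x|-|y|\big|\le|x|/2$.

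Otherwise $\br{x-y}\ge N|x|/2$, and it suffices to bound $(f(y)/f(x))^{\pm1}(1+\log\omega(y))$ by $C\br{x-y}^3\omega(y)$. For $|y|\ge1/N$ this follows from $|xf'|\le3f$. For $|y|<1/N$ use in addition $(f(y)/f(1/N))^{\pm1}\le C(N|y|)^{-|2H-1|}$, which follows from \eqref{order} and $u\ge c/N$.
\end{proof}

The next lemma rests on a Christoffel function estimate of the kind used for orthogonal polynomials (see \cite{MNT}).

\begin{lem}\label{l2}
Let $g=\partial_v\log f$. For every $\delta>0$,
\begin{align}
(v^\top I_Nv)^{1/2}&\le(1+\delta)\|g\|+C_\delta|v|_N,\label{I1}\\
v^\top I_Nv&\le CN\int g^2\omega\,dx+Cv_\lambda^2.\label{I2}
\end{align}
\end{lem}

\begin{proof}
Give the polynomials of degree at most $N$ the norm $|p|_f^2=\frac1{2\pi}\int|p(e^{ix})|^2f(x)dx$, and let $K(x)=\sup_p|p(e^{ix})|^2/|p|_f^2$. Choose $\tau$ equal to $1$ on $[0,1]$ with $\int\tau^2\le1+\delta$. Then $p(e^{ix})=\frac{\sqrt N}{2\pi}\int p(e^{iy})k_\tau(x-y)dy$, so
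$$K(x)\le\frac N{2\pi}\int\frac{|k_\tau(x-y)|^2}{f(y)}\,dy .$$
By \eqref{kernel} and \eqref{ratio}, $Kf\le N(1+\delta+C_\delta/(N|x|))$ for $|x|\ge1/N$. For $|x|\le1/N$ we get $K\le C_\delta N/f(1/N)$, hence $Kf\le C_\delta N\omega$.

Let $U$ be the compression of the multiplication by $g$ to any subspace of these polynomials. Summing over an orthonormal basis gives $\frac12|U|_{HS}^2\le\frac1{4\pi}\int g^2Kf$ for the Hilbert-Schmidt norm. The right side is at most $CN\int g^2\omega$. Splitting the integral at $N|x|=C_\delta/\delta$ and using \eqref{order}, it is also at most $(1+2\delta)\|g\|^2+C'_\delta|v|_N^2$.

If $\mathbf m$ and $\Sigma$ are the mean and covariance of the sample, and a dot denotes $\partial_v$, then
$$v^\top I_Nv=\dot{\mathbf m}^\top\Sigma^{-1}\dot{\mathbf m}+\tfrac12|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}|_{HS}^2 .$$
The variable $\sum\alpha_nX_n$ has variance $|p|_f^2$, where $p(z)=\sum\alpha_n(z^n-a^n)$. The derivative of its mean is $y_0\dot a\,p'(a)$, and $\dot p$ is the constant $-\dot a\,p'(a)$. Hence $\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}$ is unitarily equivalent to such a compression $U$ plus two operators of rank one. Since $|1|_f^2=\mu$,
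$$(v^\top I_Nv)^{1/2}\le2^{-1/2}|U|_{HS}+C|\dot a|\sup_p\frac{|p'(a)|}{|p|_f}.$$
By Cauchy's formula the square of the supremum is at most $\frac1{2\pi}\int f^{-1}|e^{ix}-a|^{-4}dx$. For $\Delta\ge1$ this is bounded. For $\Delta\le1$ we have $|e^{ix}-a|^2\asymp u^2+x^2$, so it is at most $C\Delta^{-2H}\int|x|^{2H-1}(u^2+x^2)^{-1}dx\le C\Delta^{-2}$. As $|\dot a|=\Delta a|v_\lambda|$, the last term of the display is at most $C|v_\lambda|$ in both cases.
\end{proof}

Lower bounds will come from tapered periodograms (see \cite{Dahlhaus}). For $\tau\in C_c^\infty(0,1)$ with $\int\tau^2=1$, put $\kappa=\int\tau^4$ and
$$d(x)=\frac1{\sqrt N}\sum_n\tau\Big(\frac nN\Big)X_ne^{-inx},\qquad m(x)=\frac{\E_\vt|d(x)|^2}{f(x)},\qquad Q_\vt(g)=\frac N{4\pi}\int\frac{g|d|^2}{f}\,dx .$$

\begin{lem}\label{l3}
For $|x|\ge1/N$, we have $|m(x)-1|\le C_\tau/(N|x|)$ and $|\partial_vm(x)|\le C_\tau|v|_N/(N|x|)$. If $g$ is real, even, bounded and vanishes for $|x|<L/N$, where $L\ge1$, then
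$$(\var_\vt Q_\vt(g))^{1/2}\le(\sqrt\kappa+C_\tau L^{-1/2})\|g\| .$$
\end{lem}

\begin{proof}
First replace $X$ by $X^\dag$, and mark the resulting objects with a dagger. The bounds on $m^\dag(x)=\frac1{2\pi}\int|k_\tau(y-x)|^2\frac{f(y)}{f(x)}dy$ follow from \eqref{kernel} and \eqref{ratio}. Set
$$\Upsilon(x,x')=\frac1{2\pi}\int k_\tau(y-x)\overline{k_\tau(y-x')}\,\frac{f(y)}{\sqrt{f(x)f(x')}}\,dy .$$
By Wick's formula and the evenness of $g$,
$$\var Q^\dag_\vt(g)=2\Big(\frac N{4\pi}\Big)^2\iint g(x)g(x')|\Upsilon|^2\le\frac N{2\pi}\|g\|^2\sup_{|x|\ge L/N}\int_{|x'|\ge L/N}|\Upsilon|^2dx' .$$
Let $\Upsilon_1$ be obtained from $\Upsilon$ by replacing the quotient by $1$. By Parseval's identity, $\frac N{2\pi}\int|\Upsilon_1|^2dx'=\kappa+O(1/N)$. The quotient lies between $f(y)/f(x)$ and $f(y)/f(x')$. So \eqref{kernel}, \eqref{ratio} and $\br{x-x'}\le\br{x-y}\br{x'-y}$ give $|\Upsilon-\Upsilon_1|\le C_\tau L^{-1}\br{x-x'}^{-1}$. This proves the variance bound for $X^\dag$.

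Now $d=d^\dag+(y_0-X_0^\dag)\chi$, where $\chi(x)=k_{\tilde\tau}(-x)$ and $\tilde\tau(t)=\tau(t)e^{-\lambda Tt}$. Since $\tau$ vanishes near $0$ and $T\ge1$, the functions $\tilde\tau$, $\partial_\lambda\tilde\tau$ and each of their $t$-derivatives are $O(1/T)$. Also $f(x)\ge(N|x|)^{-3}f(1/N)\ge c(N|x|)^{-3}NT^{-2}$ for $|x|\ge1/N$. Therefore
$$|\chi(x)|+|\partial_\lambda\chi(x)|\le C_\tau\sqrt{f(x)}/(N|x|).$$
It follows that $(|d|^2-|d^\dag|^2)/f$ has $L^2(\Pb)$-norm $O(1/(N|x|))$. This gives the bound on $m$. By the Minkowski and Cauchy-Schwarz inequalities, it also bounds the $L^2(\Pb)$-norm of $Q_\vt(g)-Q^\dag_\vt(g)$ by $C_\tau L^{-1/2}\|g\|$. Finally,
$$\E|d|^2=\E|d^\dag|^2-2\,\mathrm{Re}\big(\bar\chi\,\E X_0^\dag d^\dag\big)+(y_0^2+\mu)|\chi|^2 .$$
By Cauchy-Schwarz, \eqref{kernel} and Lemma \ref{l1}, the quantity $\E X_0^\dag d^\dag(x)=\frac1{2\pi}\int k_\tau(y-x)f(y)dy$ is $O(\sqrt{f(x)})$ and its derivative is $O(|v|_N\sqrt{f(x)})$. The bound on $\partial_vm$ follows.
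\end{proof}

We shall use hypercontractivity \cite[Theorem 5.10]{Janson}: a polynomial $S$ of degree at most two in a Gaussian vector satisfies $\|S\|_{L^p}\le p\|S\|_{L^2}$ for $p\ge2$. Hence $\Pb(|S|>t\|S\|_{L^2})\le Ce^{-ct}$. Define
$$D=D(\vt)=\Big\|\frac{f-f_0}{f+f_0}\Big\|=\Big\|\tanh\Big(\frac12\log\frac f{f_0}\Big)\Big\| .$$

\begin{lem}\label{l4}
(a) $\int\sqrt{p_\vt p_{\vt_0}}\le Ce^{-cD(\vt)}$.

\noindent(b) If $\vt$ and $\vt'$ are joined by a smooth path of length $l=\int(\dot\vt^\top I_N\dot\vt)^{1/2}dt$, then $\Pb_{\vt'}(A)\le e^2\,\Pb_\vt(A)^{\exp(-el)}$ for every event $A$.
\end{lem}

\begin{proof}
(a) Fix a taper $\tau$ and let $S=\frac N{4\pi}\int_{|x|\ge1/N}(f-f_0)(f+f_0)^{-2}|d|^2dx$. By Lemma \ref{l3}, $\E_\vt S-\E_{\vt_0}S=D^2+O(D)$, and both standard deviations are $O(D)$. For large $D$, the test which compares $S$ with the average of the two means has error probabilities at most $Ce^{-cD}$. The integral is at most the sum of their square roots.

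(b) Let $P(t)>0$ be the probability of $A$ along the path, and let $p(t)=2-\log P(t)$. The score is a polynomial of degree two. H\"older's inequality with exponent $p$ gives $|P'|\le p\,(\dot\vt^\top I_N\dot\vt)^{1/2}P^{1-1/p}$. Since $P^{-1/p}\le e$, we get $|(\log p)'|\le e(\dot\vt^\top I_N\dot\vt)^{1/2}$, and it remains to integrate.
\end{proof}

\subsection{A criterion for the efficiency of the estimator}\label{sec:crit}

Let $\eta=(\eta_1,\eta_2,\eta_3)$ be smooth coordinates on $\K$, depending on $N$, with $\eta(\vt_0)=0$. Let $r_1,r_2,r_3\to\infty$ and $h_i=r_i\eta_i$. Write $I^h$ for the Fisher matrix in the coordinates $h$, write $\Pb_h$ for $\Pb_{\vt(h)}$, and put $Z(h)=p_{\vt(h)}/p_{\vt_0}$. Consider the following conditions.
\begin{itemize}
\item[(C0)] The set $h(\K)$ is convex. The set $h(\Theta)$ is covered by non-overlapping boxes contained in $h(\K)$, with sides of length between $1$ and $2$.
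\item[(C1)] There are functions $G_i$, depending on $N$, such that the Gram matrix of the $G_i/r_i$ for $\|\cdot\|$ tends to an invertible matrix $J$, and $\|G_i\one_{|G_i|>t_N}\|=o(r_i)$ whenever $t_N\to\infty$. Along every sequence in $\K$ with $\eta\to0$,
$$|\partial\vt/\partial h_i|_N\to0\qquad\text{and}\qquad\|\partial_{\eta_i}\log f-G_i\|=o(r_i).$$
\item[(C2)] Along every sequence in $\K$ with $\inf|\eta|>0$, we have $\log(|h|+|I^h|)=o(D)$.
\end{itemize}
The sequences may be indexed by any infinite set of values of $N$.

\begin{prop}\label{prop}
Assume (C0)--(C2) and let $\widehat h=h(\widehat\vt_N)$. The model is LAN in $h$ with information $J$, and $I^h\to J$ uniformly on bounded sets. A sequence is contiguous if and only if $h_N=h(\vt_N)$ is bounded, and then $\widehat h-h_N\law\mathcal N(0,J^{-1})$ under $\Pb_{\vt_N}$. For every $k$ and all large $N$, we have $\Pb_{\vt_0}(|\widehat h|\ge t)\le C_kt^{-k}$ for $t>0$.
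\end{prop}

\begin{proof}
\emph{Step 1: the score.} All limits in Steps 1 and 2 are uniform for bounded $h$. By (C1), such $h$ eventually belong to $h(\Theta)$ and $\vt(h)\to\vt_0$. By \eqref{I1} and (C1), $v^\top I^hv\le v^\top Jv+o(1)$ for every $v\in\mathbb R^3$.

Let $g_i=\partial_{h_i}\log f$ at $h=0$. By \eqref{order} and (C1), $g_i\to0$ and $f/f_0\to1$ uniformly on $|x|\ge1/N$. So there is $L=L_N\to\infty$ such that $\tilde g_i=g_i\one_{|x|\ge L/N}$ satisfies $\|\tilde g_i-g_i\|\to0$. Let the taper change with $N$ so slowly that $\kappa\to1$ and $C_\tau L^{-1/2}\to0$. Put $S_i=Q_{\vt_0}(\tilde g_i)-\frac N{4\pi}\int\tilde g_i$. Lemma \ref{l3} gives $\E_0S\to0$, $\var_h(v^\top S)\le v^\top Jv+o(1)$, and
$$\mathrm{cov}_h(S_i,\partial_{h_j}\log Z)=\partial_{h_j}\E_hS_i=\frac N{4\pi}\int\tilde g_i\frac f{f_0}\big(m\,\partial_{h_j}\log f+\partial_{h_j}m\big)dx\longrightarrow J_{ij}.$$
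In particular $\E_hS=Jh+o(1)$. Comparing this covariance with the two variance bounds, we obtain $I^h\to J$ and
$$\E_h|W(h)|^2\to0,\qquad\text{where }W(h)=\nabla\log Z(h)-S+Jh .$$

\emph{Step 2: LAN.} By Lemma \ref{l4}(b), $\Pb_h$ and $\Pb_0$ are mutually contiguous. The same lemma transfers the exponential tail of the quadratic polynomial $W(h)$ from $\Pb_h$ to $\Pb_0$. Thus $\E_0|W(h)|\le C(\E_h|W(h)|^2)^{1/2}\to0$. Integrating along the segment from $0$ to $h$,
\begin{equation}\label{lan}
\log Z(h)=h^\top S-\tfrac12h^\top Jh+o_{\Pb_0}(1).
\end{equation}
The vectors $S$ are tight. By contiguity, every limit in law $S_\infty$ satisfies $\E\exp(h^\top S_\infty-\frac12h^\top Jh)=1$ for all $h$. Hence $S\law\mathcal N(0,J)$.

\emph{Step 3: distant parameters.} Take any sequence with $0\ne\eta\to0$. By convexity and (C1), $\|\log(f/f_0)-\sum\eta_iG_i\|=o(|h|)$. Truncating each $G_i$ at the level $|\eta|^{-1/2}$ adds an error $o(|h|)$, and the truncated sum tends to zero uniformly. Since $\tanh$ is Lipschitz, $D=\frac12(h^\top Jh)^{1/2}+o(|h|)$. Also $|I^h|=O(1)$ by \eqref{I1}. Consequently there is $\delta>0$ such that $D\ge c|h|$ and $|I^h|\le C$ for $|\eta|\le\delta$ and $N$ large. Together with (C2) and Lemma \ref{l4}(a), this gives for every $k$ and all large $N$
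\begin{equation}\label{decay}
(\E_0Z^{1/2})^{1/2}(1+|I^h|)^2\le C_k(1+|h|)^{-k-3}\qquad\text{on }h(\K).
\end{equation}
In particular $\Pb_{h_N}$ and $\Pb_0$ are asymptotically singular if $|h_N|\to\infty$. So contiguous sequences have bounded $h_N$.

\emph{Step 4: the maximizer.} We follow the approach of \cite[Chapter I]{IH}. On each box $\mathcal B$ of (C0), Morrey's inequality bounds the fourth power of the H\"older norm of order $\frac14$ of $Z^{1/8}$, supremum included, by $C\int_{\mathcal B}Z^{1/2}(1+|\nabla\log Z|^4)dh$. By H\"older's inequality and hypercontractivity,
$$\E_0\big[Z^{1/2}|\nabla\log Z|^4\big]\le(\E_0Z^{1/2})^{1/2}\big(\E_h|\nabla\log Z|^{16}\big)^{1/4}\le C(\E_0Z^{1/2})^{1/2}|I^h|^2 .$$
Since $Z(\widehat h)\ge1$, summing over the boxes which meet $\{|h|\ge t\}$ and using \eqref{decay} gives the tail bound for $\widehat h$. The same estimate makes $Z^{1/8}$ tight for uniform convergence on compact sets, so \eqref{lan} is uniform on such sets. Hence $\widehat h=J^{-1}S+o_{\Pb_0}(1)$, and Le Cam's third lemma gives the limit under $\Pb_{h_N}$.
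\end{proof}

\subsection{The case of a bounded mesh}\label{sec:small}

Suppose that $\Delta\to\Delta_\infty\in[0,\infty)$ and $T\to\infty$. Let $\K$ be a box in $(\lambda,\sigma,H)$. Let $\eta$ be $(\log(\sigma^2\Delta^{2H}),H,\log\lambda)$ minus its value at $\vt_0$, and let $r=(\sqrt N,\sqrt N,\sqrt T)$. The coordinates are affine in $(\log\lambda,\log\sigma,H)$, and $|\partial\vt/\partial h_i|_N\to0$ uniformly on $\K$. So (C0) holds with unit cubes.

The functions $\partial_{\eta_i}\log f$ are $1$, $\partial_H\log F_{u,H}$ and $u\partial_u\log F_{u,H}$. The last two are bounded in modulus by $C(1+|\log|x||)$ and $2u^2/(u^2+x^2)$. By \eqref{I1}, $|I^h|\le C$ on $\K$.

\medskip\noindent\emph{Positive limit.} Let $G_i$ be these functions at $(\vt_0,\Delta_\infty)$. Dominated convergence gives (C1), provided that the $G_i$ are linearly independent. The terms $k\ne0$ of \eqref{f} have a sum which is holomorphic in the strip $|\mathrm{Re}\,x|<2\pi$. A linear relation therefore implies that
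$$\frac{x^{1-2H}}{u^2+x^2}\Big(v_1+v_2\log x+\frac{v_3}{u^2+x^2}\Big)$$
stays bounded as $x\to iu$, $\mathrm{Re}\,x>0$, for some real $v\neq0$. This forces $v_3=0$ and $v_1+v_2(\log u+i\pi/2)=0$, which is impossible. In the same way $f$ determines $\vt$. The position of the pole gives $u$, the argument of its residue gives $H$, and its modulus gives $\sigma$. By compactness, $D\ge c\sqrt N$ when $\inf|\eta|>0$, and (C2) follows.

\medskip\noindent\emph{Zero limit.} Take $G_1=1$, $G_2=\partial_H\log F_{0,H_0}$ and $G_3=-2u_0^2/(u_0^2+x^2)$. The approximation in (C1) follows by dominated convergence. For $i=3$ it is applied after the substitution $x=\Delta y$, under which the term $k=0$ dominates \eqref{f}. The function $G_3/r_3$ concentrates at the origin, so $J_{13}=J_{23}=0$, and
$$J_{33}=\frac1\pi\int_{\mathbb R}\frac{\lambda_0^4\,dy}{(\lambda_0^2+y^2)^2}=\frac{\lambda_0}2 .$$
Since $G_2\sim-2\log|x|$ at $0$, the matrix $J$ is invertible, and $[J^{-1}]_{22}=1/c_0(H_0)$.

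On $[1,\pi]$ we have $\log F_{u,H}=\log F_{0,H}+O(\Delta^2)$. The map $(\eta_1,H)\mapsto\eta_1+\log F_{0,H}\in L^2[1,\pi]$ and its differential are injective, by analyticity on $(0,2\pi)$ and the behaviour at $0$. Hence
$$D\ge c\sqrt N\min(1,|\eta_1|+|\eta_2|)-C\sqrt N\Delta^2 .$$
Suppose that $\inf|\eta|>0$. If $|\eta_1|+|\eta_2|\ge\sqrt\Delta$, the last bound and $|\eta_1|\le C\log N$ give $|h|\le CD^2$. Otherwise $\lambda$ stays away from $\lambda_0$, and $\log(f/f_0)=\log\frac{u_0^2+x^2}{u^2+x^2}+o(1)$ on $[\Delta,2\Delta]$. Then $D\ge c\sqrt T\ge c'|h|$. This proves (C2).

\subsection{The case of a diverging mesh}\label{sec:large}

Suppose that $\Delta\to\infty$ and $\nu_N\to\infty$. Let $\K$ be a box in $(\lambda,\mu,H)$. The function $\varphi=f/\mu$ depends only on $(u,H)$. Put
$$\ve=u^{2H-2},\quad\psi_H(x)=2\sum_{n\ge1}n^{2H-2}\cos nx,\quad\Psi_H=\frac{\psi_H}{\Gamma(2H-1)},\quad b(x)=2\ve\sin(\pi H)|x|^{1-2H}.$$
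Note that $1/\Gamma(2H-1)=(2H-1)/\Gamma(2H)$. Hurwitz's formula \cite[25.11.9]{DLMF} gives, for $0<x<2\pi$,
\begin{equation}\label{hur}
\frac{\Psi_H(x)}{2\sin\pi H}=x^{1-2H}+(2\pi)^{1-2H}\Big[\zeta\Big(2H-1,1+\frac x{2\pi}\Big)+\zeta\Big(2H-1,1-\frac x{2\pi}\Big)\Big],
\end{equation}
where $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function. Thus $\psi_H$ is integrable, and analytic in $(H,x)\in(0,1)\times(0,2\pi)$. Its Fourier series is the one which defines it, since the coefficients are convex and decrease to zero.

The next lemma is a uniform and differentiable form of the covariance expansion of \cite{CKM}.

\begin{lem}\label{l5}
We have
\begin{equation}\label{exp}
\varphi=1+2\sum_{n\ge1}a^n\cos nx+\ve(\Psi_H+R)=1+b+\ve\widetilde R,
\end{equation}
where, uniformly in $x$,
$$|R|+|u\partial_uR|\le\frac{C|2H-1|}{u^2},\qquad|\partial_HR|\le\frac C{u^2},\qquad|\widetilde R|+|u\partial_u\widetilde R|+|\partial_H\widetilde R|\le C .$$
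\end{lem}

\begin{proof}
Let $\xi$ have density $\frac12e^{-|s|}$. From \eqref{rho} and
$$|t|^{2H}=\frac{\Gamma(2H+1)\sin\pi H}\pi\int_{\mathbb R}\frac{1-\cos ty}{|y|^{1+2H}}\,dy$$
we get the known formula $\Gamma(2H+1)\rho_H(t)=\E|t+\xi|^{2H}-|t|^{2H}$ (see \cite{GS}). Let $\Phi(s)$ be $|1+s|^{2H}$ minus its Taylor polynomial of degree three at $0$. Then $|\Phi|+|\partial_H\Phi|\le Cs^4$ on $\mathbb R$. For $t\ge1$ we obtain
\begin{gather*}
\rho_H(t)=e^{-t}+t^{2H-2}\Big(\frac1{\Gamma(2H-1)}+\varrho(t,H)\Big),\\
\varrho(t,H)=\frac{t^3}{2\Gamma(2H+1)}\int_{\mathbb R}\Phi(s)e^{-t|s|}ds-t^{2-2H}e^{-t}.
\end{gather*}
Hence $(t\partial_t)^i\partial_H^j\varrho=O(t^{-2})$ for $i,j\in\{0,1\}$. Also $\varrho(t,\frac12)=0$, because $\rho_{1/2}(t)=e^{-t}$. So $R=2\sum_{n\ge1}n^{2H-2}\varrho(nu,H)\cos nx$ has the stated bounds. The first equality in \eqref{exp} follows by comparing Fourier coefficients, and the second follows from \eqref{hur}.
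\end{proof}

Put $w=a+|2H-1|\ve$ and $\eta_1=\log(\mu/\mu_0)$. Uniformly on $\K$ and for $x\in[1,\pi]$,
\begin{equation}\label{band}
\log\varphi=2a\cos x+\ve\Psi_H+o(w),\qquad D^2\ge cN\int_1^\pi\Big(\eta_1+\log\frac\varphi{\varphi_0}\Big)^2dx .
\end{equation}
A linear relation on $[1,\pi]$ between $1$, $\cos x$ and functions $\psi_H$ extends to $(0,2\pi)$, and so passes to the Fourier coefficients. In particular $1,\cos x,\psi_H$ are independent on $[1,\pi]$, uniformly in $H$ by compactness. Therefore
\begin{equation}\label{sep}
|\eta_1|+w\le C(D/\sqrt N+w_0).
\end{equation}

We distinguish four cases. In each of them $r=(\sqrt N,\sqrt M,\sqrt M)$ for some $M\to\infty$, and $G_1=1$. In each of them $|h|$ and $|\partial\vt/\partial h|$ are at most $N^C$ on $\K$, so that by Lemmas \ref{l1} and \ref{l2}
\begin{equation}\label{crude}
|h|+|I^h|\le N^{C}.
\end{equation}
We shall also prove in each case that, along any sequence in $\K$,
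\begin{equation}\label{ident}
D=o(\sqrt M)\quad\Longrightarrow\quad\eta\to0 .
\end{equation}
Thus $D\ge c\sqrt M$ along the sequences of (C2).

\medskip\noindent\textbf{Cases 1 and 2: $H_0\notin\{\frac12,\frac34\}$.} If $H_0<\frac34$ (Case 1), put $x_*=1$ and $M=N\ve_0^2$. If $H_0>\frac34$ (Case 2), put $x_*=\ve_0^{q_0}$ and $M=Nx_*$. Let
$$\eta_2=\log\frac{\ve x_*^{1-2H}}{\ve_0x_*^{1-2H_0}},\qquad\eta_3=H-H_0,\qquad\Lambda=\log\frac{u_0}{x_*}.$$
Then $\Lambda=\log u_0$ in Case 1, $\Lambda=q_0\log u_0$ in Case 2, and
\begin{equation}\label{loglam}
(2-2H)\log(\lambda/\lambda_0)=2\Lambda\eta_3-\eta_2 .
\end{equation}
So $h(\K)$ is defined by linear inequalities, and $|\partial\vt/\partial h_i|_N\le C\log N/\sqrt M$ on $\K$. We have $M\asymp\nu_N\log^2\Delta$, and for each $N$ either $M\ge\sqrt N$ or $\log\Delta\ge c\log N$. Hence $\log N=o(\sqrt M)$. This gives (C0) and the condition on $\partial\vt/\partial h_i$ in (C1). It also shows that (C2) follows from \eqref{crude} and \eqref{ident}.

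\emph{Case 1.} Let $\eta\to0$. Then $\ve\sim\ve_0$, $\varphi\ge c$, and $\varphi\to1$ pointwise. The derivation $\partial_{\eta_3}=\partial_H+O(\log u)\,u\partial_u$ leaves $\ve$ fixed. By Lemma \ref{l5}, $\partial_{\eta_2}\varphi=\ve\Psi_H+o(\ve)$ and $\partial_{\eta_3}\varphi=\ve\partial_H\Psi_H+o(\ve)$, uniformly in $x$. The map $H\mapsto\Psi_H$ is $C^1$ from $(0,\frac34)$ to $L^2$. So (C1) holds with $G_2=\ve_0\Psi_{H_0}$ and $G_3=\ve_0\partial_H\Psi_{H_0}$. Indeed, by Parseval's identity, $J_{12}=J_{13}=0$ and the remaining block is the Gram matrix in $\ell^2$ of the sequence $n^{2H-2}/\Gamma(2H-1)$ and its $H$-derivative. It is invertible, and $[J^{-1}]_{33}=1/c_1(H_0)$.

Suppose now that $D=o(\sqrt M)$. By \eqref{sep}, along a subsequence, $H\to H'$ and $\ve_0^{-1}(\eta_1,a,\ve/\Gamma(2H-1))$ converges to some $(\alpha_1,\alpha_2,\alpha_3)$. By \eqref{band},
$$\alpha_1+2\alpha_2\cos x+\alpha_3\psi_{H'}=\Psi_{H_0}.$$
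The Fourier coefficients of order $n\ge2$ give $H'=H_0$ and $\alpha_3=1/\Gamma(2H_0-1)$. Then $\ve/\ve_0\to1$, which proves \eqref{ident}.

\emph{Case 2.} Write $x=x_*y$, so that $b=2\sin(\pi H)e^{\eta_2}|y|^{1-2H}$. Note that $\varphi/(1+b)\to1$ uniformly on $\K$ and in $x$. Let $\eta\to0$. The derivatives of $\ve\widetilde R$ have norm $O(\sqrt N\ve\log u)$. This is $o(\sqrt M)$ because $q_0<2$ and $H\to H_0$. Since $4H_0-2>1$, dominated convergence in $L^2(\mathbb R,dy)$ gives (C1) with
$$G_2=\frac{b_0}{1+b_0},\qquad G_3=(\pi\cot\pi H_0-2\log|y|)\,G_2 .$$
Here $J_{12}=J_{13}=0$ because $x_*\to0$, and the remaining block is the Gram matrix of $G_2,G_3$ in $L^2(dy/4\pi)$. Differentiating $\int_0^\infty y^{t-1}(1+y^{1/q})^{-2}dy=q\Gamma(qt)\Gamma(2-qt)$ twice at $t=1$ gives $[J^{-1}]_{33}=1/c_2(H_0)$.

If $D=o(\sqrt M)$, then $\eta_1\to0$ by \eqref{sep}, and $f/f_0\to1$ in measure on $1\le y\le2$. Along a subsequence, $b\to b_0$ at two distinct points $y$. This gives $\eta_3\to0$ and $\eta_2\to0$, and proves \eqref{ident}.

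\medskip\noindent\textbf{Case 3: $H_0=\frac34$.} Put $M=Nu_0^{-1}\log u_0$, $\gamma=1-\beta$, and
$$s=\Delta^{\gamma(H-3/4)},\qquad z=s^{2/\gamma}=\Delta^{2H-3/2},\qquad\eta_2=\log(\lambda/\lambda_0),\qquad\eta_3=s-1 .$$
The set $h(\K)$ is a box whose sides tend to infinity, so (C0) holds. We have $\ve\asymp z\ve_0$, $b_0^2=2/(u_0|x|)$ and $\log\Delta\le(1+o(1))\log N$. As before $\log N=o(\sqrt M\log\Delta)$, which gives $|\partial\vt/\partial h_i|_N\to0$ when $\eta\to0$.

Let $\eta\to0$. On $|x|\le1/\Delta$ we have $|\partial_{\eta_i}\log\varphi|\le C(1+|\log|x||/\log\Delta)$, so this range contributes $O(N/\Delta)=o(M)$ to the squared norms. On $|x|\ge1/\Delta$, we have $b/b_0\to1$ uniformly, and the functions $\ve_0$ and $b_0^2$ have squared norms $O(N/\Delta)$. By \eqref{exp}, the approximation in (C1) holds with the bounded functions
$$G_2=-\frac12\,b_0\one_{|x|\ge1/\Delta},\qquad G_3=\frac{2\log(\Delta/|x|)}{\gamma\log\Delta}\,b_0\one_{|x|\ge1/\Delta}.$$
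We have $J_{12}=J_{13}=0$, since $N\int b_0=o(\sqrt{NM})$. The substitution $|x|=\Delta^{-t}$ shows that the remaining block is the Gram matrix of $-\frac12$ and $2(1+t)/\gamma$ in $L^2([0,1],dt/\pi)$. Hence $[J^{-1}]_{22}=112\pi$ and $[J^{-1}]_{33}=3\pi\gamma^2$.

Consider now any sequence in $\K$. From \eqref{sep}, and since $z\le1$ for $H\le\frac34$,
\begin{equation}\label{z}
|h_1|\le CD+o(\sqrt M),\qquad z\le C\big(1+D\sqrt{\log\Delta/M}\big).
\end{equation}
Suppose that $z\le C\log^3\Delta$. At $x=\Delta^{-t}$ with $\frac14\le t\le\frac12$, we have $b=\alpha z^{1+t}b_0$, where $\alpha=\sqrt{2\lambda_0}\,\lambda^{2H-2}\sin\pi H\asymp1$. On this range $b\to0$ and $\ve+\ve_0=o(b_0)$ uniformly. So \eqref{exp} and \eqref{z} yield
\begin{equation}\label{mid}
\int_{1/4}^{1/2}\big((1+o(1))\alpha z^{1+t}-1+o(1)\big)^2dt\le\frac{CD^2}M+o(1).
\end{equation}
If $D=o(\sqrt M)$, then \eqref{mid} applies by \eqref{z}, and gives $z\to1$ and $\alpha\to1$. This proves \eqref{ident}.

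Take a sequence as in (C2), so that $D\ge c\sqrt M$. By \eqref{crude} we may assume $D\le\log^2N$. Then $M\le C\log^4N$ and $\log\Delta\sim\log N$. By \eqref{z}, inequality \eqref{mid} applies again and gives $z\le CD$. Hence $|h|\le CD^2$.

It remains to bound $I^h$. Let $\bar b=\min(1,b+\ve)$. By \eqref{exp},
$$|\partial_{\eta_2}\log\varphi|\le C\bar b,\qquad|\partial_{\eta_3}\log\varphi|\le Cs^{-1}\bar b\,(1+\log\omega).$$
For $|x|\ge1/N\ge\Delta^{-2}$ we have $\bar b\le C(z+z^3)b_0\le Cs(1+z)^3b_0$, and $\|b_0\|^2\le CM$. For $|x|\le1/N$ we have $\bar b\le Cs(1+b_0^{\gamma/2})$. This is trivial if $s\ge1$, and follows from $\bar b\le C(zb_0)^{\gamma/2}$ if $s<1$. Since $b_0^2\le CM/(N|x|)$ and $\beta+\gamma/2<1$,
$$N\int\bar b^2\omega(1+\log\omega)^2dx\le Cs^2(1+z)^6M .$$
By \eqref{I2}, $|I^h|\le C(1+z)^8\le CD^8$. This proves (C2).

\medskip\noindent\textbf{Case 4: $H_0=\frac12$.} Put $M=Na_0^2$, so that $u_0\le\log N$. Define $\eta_2$ and $\eta_3$ by
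$$h_2=\sqrt N(a-a_0)-(\lambda-\lambda_0),\qquad h_3=\sqrt N(2H-1)/u_0 .$$
Again $h(\K)$ is a box whose sides tend to infinity, and
\begin{equation}\label{jac}
\frac{\partial\lambda}{\partial h_2}=-\frac1{\sqrt N\Delta a+1},\qquad\frac{\partial H}{\partial h_3}=\frac{u_0}{2\sqrt N}.
\end{equation}
Let $\eta\to0$. The two terms of $h_2$ have the same sign, so $a\sim a_0$. Also $2H-1=o(u_0a_0)$, so $\ve\sim1/u_0$. Lemma \ref{l5} gives, in $L^2(dx)$,
$$\partial_u\varphi=-2a_0\cos x+o(a_0),\qquad\partial_H\varphi=2u_0^{-1}\psi_{1/2}+o(u_0^{-1}).$$
Thus (C1) holds with $G_2=2a_0\cos x$ and $G_3=a_0\psi_{1/2}$. We find $J_{12}=J_{13}=0$, $J_{22}=J_{23}=1$ and $J_{33}=\pi^2/6$. So $[J^{-1}]_{22}=\pi^2/(\pi^2-6)$ and $[J^{-1}]_{33}=6/(\pi^2-6)$.

If $D=o(\sqrt M)$, argue as in Case 1, with $a_0$ and $2\cos x$ in place of $\ve_0$ and $\Psi_{H_0}$. This gives $\eta_1\to0$, $a\sim a_0$ and $(2H-1)\ve=o(a_0)$. The last relation implies $|2H-1|\le u^2a_0$, then $\ve\sim1/u_0$, and finally $\eta_3\to0$. This proves \eqref{ident}.

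For (C2) we may again assume $c\sqrt M\le D\le\log^2N$. By \eqref{sep}, $\sqrt N(|\eta_1|+w)\le CD$. Hence $|2H-1|\le CN^{-1/2}\log^4N$, so $\ve\asymp1/u_0$ and $|h|\le CD$. Lemma \ref{l5} gives
$$\|\partial_\lambda\log\varphi\|\le C\sqrt N(\Delta a+w),\qquad\|\partial_H\log\varphi\|\le C\sqrt N/u_0 .$$
By \eqref{jac} and \eqref{I1}, $|I^h|\le CD^2$. This proves (C2).

\subsection{Sufficiency and necessity of the mesh condition}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm1}(a) and Theorem \ref{thm2}]
By passing to subsequences we may suppose that $\Delta$ converges in $[0,\infty]$. Proposition \ref{prop} then applies. We have $I_N^{-1}=(\partial\vt/\partial h)(I^h)^{-1}(\partial\vt/\partial h)^\top$, so it remains to describe the rows of the Jacobian. Let $e_1,e_2,e_3$ be the canonical basis. The following equivalences are uniform for bounded $h$.

For a bounded mesh,
$$\nabla_h\lambda\sim\frac{\lambda_0e_3}{\sqrt T},\qquad\nabla_hH=\frac{e_2}{\sqrt N},\qquad\nabla_h\sigma\sim\frac{\sigma_0}{\sqrt N}\Big(\frac{e_1}2-e_2\log\Delta\Big).$$
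For a diverging mesh, by \eqref{loglam} and \eqref{jac}, the pair $(\nabla_h\lambda,\nabla_hH)$ is equivalent to
$$\Big(\frac{\lambda_0\Lambda e_3}{(1-H_0)\sqrt M},\frac{e_3}{\sqrt M}\Big),\qquad\Big(\frac{\lambda_0e_2}{\sqrt M},\frac{e_3}{\gamma\sqrt M\log\Delta}\Big),\qquad\Big(\frac{-e_2}{\Delta\sqrt M},\frac{u_0e_3}{2\sqrt N}\Big)$$
in Cases 1--2, 3 and 4 respectively. In these cases $\nabla_hH$ and $\nabla_h\mu$ are negligible compared with $\nabla_h\lambda$. Since $\sigma^2=2\mu\lambda^{2H}/\Gamma(2H+1)$, we get $\nabla_h\sigma\sim(\sigma_0H_0/\lambda_0)\nabla_h\lambda$. Together with the entries of $J^{-1}$ computed above, this proves Theorem \ref{thm2}.

It also shows that $V_j(\vt(h))\sim V_j(\vt_0)$ and $V_j(\vt_0)^{-1/2}\nabla_h\vt^j\to l_j$, where $l_j^\top J^{-1}l_j=1$. Consistency and the central limit theorems now follow from Proposition \ref{prop}.

We next use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW}. For a LAN model with information $J$ and a normalized functional converging to $l_j^\top h$, it bounds from below by $\E\,\ell(\mathcal N(0,l_j^\top J^{-1}l_j))$ the supremum, over finite sets of $h$, of the lower limit of the maximal risk on the set. Each fixed $h$ defines a contiguous sequence, so \eqref{lam} follows.

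Finally, if $\nu_N\ge N^c$, all the $r_i$ exceed a positive power of $N$. In each system of coordinates, $|\vt-\vt_0|\le C|\eta|\log N$ for $|\eta|\le\frac12$. The tail bound of Proposition \ref{prop} gives $N^2\Pb_{\vt_0}(|\widehat\vt_N-\vt_0|>\delta)\to0$ for every $\delta>0$. This limit holds along the whole sequence by the subsequence principle, and the Borel-Cantelli lemma concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
Along a subsequence, $\nu_N$ is bounded and $\Delta$ tends to $0$ or to $\infty$. Fix $\lambda'>\lambda_0$ close to $\lambda_0$. We construct along this subsequence a contiguous sequence $\vt_N'$ with drift $\lambda'$, and put $\vt'_N=\vt_0$ elsewhere. This suffices, since an estimator which tends to $\lambda_0$ under $\Pb_{\vt_0}$ also does so under $\Pb_{\vt_N'}$.

Contiguity passes to marginals. We may therefore increase the sample size, keeping the mesh, until $1\le\nu_N\le C$. Then \eqref{range} holds. By Lemma \ref{l4}(b), it is enough to find in $\Theta$ a path of bounded length, starting at $\vt_0$ and parametrized by $\lambda\in[\lambda_0,\lambda']$. We bound its speed by \eqref{I1}.

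If $\Delta\to0$, keep $\sigma$ and $H$ fixed. The speed is at most $C(\sqrt T+1)$, which is bounded.

In Cases 1 and 2, keep $\eta_1=\eta_2=0$. By \eqref{loglam}, $H-H_0$ and $dH/d\lambda$ are $O(1/\log\Delta)$. Now $\log N\asymp\log\Delta\asymp\sqrt M$, so $|d\vt/d\lambda|_N$ is bounded. The estimate $\|\partial_{\eta_3}\log f\|=O(\sqrt M)$ of Section \ref{sec:large} used only $\eta\to0$ and $M\to\infty$. Hence the speed is bounded.

In Cases 3 and 4, keep $\mu$ and $H$ fixed. In Case 3 the speed is at most $C(\|b_0\|+1)$, and $\|b_0\|^2\le CN\Delta^{-1}\log N\le C$. In Case 4 it is at most $C(\sqrt N\Delta e^{-\lambda\Delta}+1)$, whose integral over $[\lambda_0,\lambda']$ is at most $C(\sqrt{\nu_N}+1)$.
\end{proof}

\begin{remark}
For a vanishing mesh, the only condition left is $N\Delta_N\to\infty$. The drift is then estimated at the rate $\sqrt T$ with variance $2\lambda$ for every $H\in(0,1)$, although $\sigma$ and $H$ are unknown.
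\end{remark}

\begin{remark}
The coordinates $\eta$ appear only in the proofs. The estimator $\widehat\vt_N$ and the standard errors $V_j(\widehat\vt_N)^{1/2}$ are computed in the same way for all meshes. Confidence intervals can therefore be built without knowing which case of Theorem \ref{thm2} applies.
\end{remark}

\end{document}
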